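# Paying for What Is Known: When Information About Variances Hurts Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes regret bounds for Thompson sampling shrink when reward variances are lower and when the prior on them is more informative. We ask whether the regret itself shrinks. We study $K$-armed Gaussian bandits with known variances or Gaussian-Gamma priors, and find that it need not. A more informative prior on the variances can multiply the Bayes regret by $(\log K)^{1/2-o(1)}$, and the factor is unbounded even when both priors are Gaussian-Gamma. We also show that the exponent $1/2$ is the worst possible. When the Gamma shapes are at least $1$, neither a more informative prior on the variances nor lower variances can raise the regret by more than a factor of $(\log K)^{1/2+o(1)}$. This guarantee has no additive term and does not depend on the horizon or the prior parameters. It follows from an inequality that compares Thompson sampling with an arbitrary policy on the same prior.

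## 1 Introduction

In a *Bayesian bandit*, an instance is drawn from a prior, and an agent pulls one of $K$ arms in each of $n$ rounds. *Thompson sampling* (TS) pulls each arm with the posterior probability that it is optimal (Thompson, 1933). Saha and Kveton (2023) studied TS for Gaussian rewards with heterogeneous variances. They considered Gaussian TS, which knows the variances, and VarTS, which places a Gamma prior on their inverses. They asked whether lower variances and better priors on them reduce regret, and answered with upper bounds that decrease in both cases.

Two upper bounds do not order the quantities that they bound. Suppose that a recommender is offered a study that tells how polarizing each movie is, without changing any expected rating. An optimal agent cannot lose by accepting the study, because it can ignore it. TS conditions on everything that it is told. It may then stop trying movies whose ratings would have settled a more important question. This leads us to ask:

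> *Can information about the variances increase the Bayes regret of Thompson sampling? If so, by how much?*

**Contributions:** **(1)** We prove that the regret of TS is at most $\tilde O(\sqrt{\log K})$ times the sum of two costs of any other policy: its regret, and the amount by which it underestimates the optimal arm (Theorem 1). **(2)** We deduce that lower variances, and more informative priors on them, raise the regret by a factor of at most $\tilde O(\sqrt{\log K})$ (Theorem 2). **(3)** We show that this factor is tight for more informative priors, up to powers of $\log\log K$. No constant factor suffices even within the Gaussian-Gamma family (Theorem 3). **(4)** We show that a condition on the Gamma shapes is necessary. Without one, lower variances can multiply the regret by $n/8$ with two arms (Proposition 4).

## 2 Related Work

Variance-adaptive algorithms have frequentist analyses for both upper confidence bounds (Audibert et al., 2009) and TS (Honda and Takemura, 2014). Prior-dependent Bayes regret bounds for TS appear in Russo and Van Roy (2016), Kveton et al. (2021), Saha and Kveton (2023), and Zhu et al. (2026). These bounds are not tight for each prior, so they do not control the ratio of the regrets of two agents. We do not use them. Simchowitz et al. (2021) bound the additive effect of a misspecified prior by a quantity that grows with the horizon. Our priors are all correctly specified, and our comparison is multiplicative.

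The closest work counts *mistakes*, that is, pulls of suboptimal arms. Guha and Munagala (2014) conjectured that TS on independent arms makes at most twice as many expected mistakes as any policy, and proved this for two arms. Sellke and Valiant (2026) proved the conjecture. It follows that information which leaves the arms independent can at most double the mistakes of TS. Theorem 3 shows that the corresponding statement for regret fails for every constant.

We borrow three devices from this line of work: induction on the horizon, using a free observation to skip a round, and swapping arms between two copies of the instance. The new ingredients are a comparison cost suited to regret, the one-round inequality in Lemma 6, and the matching lower bound.

## 3 Problem Setup

**Notation.** We write $x^+=\max\{x,0\}$ and $x\vee y=\max\{x,y\}$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. The distribution $\mathrm{Gam}(\alpha,\beta)$ has shape $\alpha$ and rate $\beta$. The constants $c,C>0$ are universal, and $\tilde O$ hides powers of $\log\log K$.

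**Setting.** There are $K\ge2$ arms. A *prior* is a triple $P=(\boldsymbol\mu_0,\boldsymbol\kappa_0,\Pi)$, where $\boldsymbol\mu_0\in\mathbb R^K$, $\boldsymbol\kappa_0\in(0,\infty)^K$, and $\Pi$ is a distribution on $(0,\infty)^K$ with finite mean. The instance is generated by drawing $\boldsymbol\sigma\sim\Pi$ and then, independently for each arm, $\mu_i\sim\mathcal N(\mu_{0,i},\sigma_i^2/\kappa_{0,i})$.

The prior is *Gaussian-Gamma* if the precisions $\sigma_i^{-2}\sim\mathrm{Gam}(\alpha_{0,i},\beta_{0,i})$ are independent. We allow $\alpha_{0,i}=\infty$, which means that $\sigma_i$ is known. A Gaussian-Gamma prior is *regular* if all $\alpha_{0,i}\ge1$, as assumed by Saha and Kveton (2023). Under a regular prior, the $\mu_i$ are independent shifted and scaled Student variables with $2\alpha_{0,i}$ degrees of freedom. Posteriors of regular priors are regular.

**Feedback model.** In round $t$, the agent pulls arm $A_t$ and observes a reward drawn from $\mathcal N(\mu_{A_t},\sigma_{A_t}^2)$. If arm $i$ was pulled $N_t(i)$ times before round $t$, with average reward $\bar x_{t,i}$, then its posterior mean is
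$$\hat\mu_{t,i}=\frac{\kappa_{0,i}\mu_{0,i}+N_t(i)\bar x_{t,i}}{\kappa_{0,i}+N_t(i)}. \tag{1}$$
This formula holds given $\boldsymbol\sigma$, and hence for every $\Pi$. TS samples an instance from the posterior and pulls its best arm. It is Gaussian TS when the variances are known, and VarTS when they have Gamma priors.

**Regret.** Let $A^*=\arg\max_i\mu_i$. The *Bayes regret* and the *underestimation* of a policy $\pi$ are
$$R_n(P,\pi)=\mathbb E\sum_{t=1}^n(\mu_{A^*}-\mu_{A_t}),\qquad U_n(P,\pi)=\mathbb E\sum_{t=1}^n(\mu_{A^*}-\hat\mu_{t,A^*}).$$
We write $R_n(P)$ for the regret of TS. Under TS, $A_t$ and $A^*$ have the same law given the history (Russo and Van Roy, 2014). As in Saha and Kveton (2023), this gives
$$R_n(P)=U_n(P,\mathrm{TS}). \tag{2}$$

**More informative priors.** Let $S$ be a signal that is independent of the means and rewards given $\boldsymbol\sigma$, and let $\Pi_S$ be the law of $\boldsymbol\sigma$ given $S$. We call $P_S=(\boldsymbol\mu_0,\boldsymbol\kappa_0,\Pi_S)$ a *refinement* of $P$. TS has regret $\mathbb E R_n(P_S)$ with the signal and $R_n(P)$ without it, on the same distribution of instances.

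For example, $S=\boldsymbol\sigma$ reveals the variances. The signal $S_i=\sigma_i^2\Gamma_i$, with independent $\Gamma_i\sim\mathrm{Gam}(d,1)$, turns $\mathrm{Gam}(\alpha,\beta)$ into $\mathrm{Gam}(\alpha+d,\beta+S_i)$.

**Lower variances.** For $\boldsymbol\theta\in(0,1]^K$, the prior $P^{\boldsymbol\theta}$ replaces each $\sigma_i^2$ by $\theta_i\sigma_i^2$ and keeps $\boldsymbol\mu$ unchanged. For a Gaussian-Gamma prior, this multiplies $\kappa_{0,i}$ and $\beta_{0,i}$ by $\theta_i$.

## 4 Information Cannot Hurt Much

### 4.1 A Comparison Inequality

It would suffice to show that TS is within a small factor of the optimal policy. This is false already for $n=1$. If $\mu_1\sim\mathcal N(z,1)$ and $\mu_2=0$, then TS has regret $\phi(z)$, while pulling arm $1$ has regret asymptotic to $\phi(z)/z^2$ as $z\to\infty$. We therefore also charge the competitor for its underestimation. Let
$$W=\log(8K),\qquad \gamma_K=C\sqrt W\log^2W .$$

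**Theorem 1 (Comparison with any policy).** *For every regular prior $P$, policy $\pi$, and horizon $n$,*
$$R_n(P)\le\gamma_K\big(R_n(P,\pi)+U_n(P,\pi)\big).$$

The proof is in Appendix A. The square root comes from splitting the range of the best competing mean at its $1/\chi$ quantile. Above the quantile, we lose a factor of about $\chi$. Below it, we lose a factor of about $\log K$, but only with probability $1/\chi$.

### 4.2 Regret Analysis

By (2), the extra charge only doubles the cost of a competitor that is itself a less informed TS. This gives our main guarantee.

**Theorem 2 (Approximate monotonicity).** *The following hold for every horizon $n$.*

*(a) If $P$ is any prior and its refinement $P_S$ is almost surely regular, then $\mathbb E R_n(P_S)\le2\gamma_KR_n(P)$.*

*(b) If $P$ is regular and $\boldsymbol\theta\in(0,1]^K$, then $R_n(P^{\boldsymbol\theta})\le4\gamma_KR_n(P)$.*

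**Dependence on the parameters.** The factor depends only on $K$. The arms can have arbitrarily different prior means, scales, and noise levels, and the guarantee remains meaningful however small $R_n(P)$ is. In part (a), the variances may be correlated under $P$.

**Known versus unknown variances.** With $S=\boldsymbol\sigma$, part (a) says that Gaussian TS with the true variances has at most $2\gamma_K$ times the regret of VarTS. Part (b) applies to both algorithms.

## 5 Information Can Hurt

### 5.1 Two Arms and Two Rounds

Let arm $2$ have known mean $0$. Let arm $1$ have prior mean $1$ and any Gamma prior on its precision with finite shape at least $1$. Put $\rho=\sigma_1/\sqrt{\kappa_{0,1}}$, and define
$$p(\rho)=\Phi(1/\rho),\qquad r(\rho)=\rho\,\phi(1/\rho).$$
Given $\rho$, these are $\mathbb P(\mu_1>0)$ and $\mathbb E[(\mu_1-1)\mathbb 1\{\mu_1>0\}]$. By (1) and (2),
$$R_2(P)=2\,\mathbb E r-\frac{\mathbb E p\;\mathbb E r}{\kappa_{0,1}+1},\qquad \mathbb E R_2(P_{\boldsymbol\sigma})=2\,\mathbb E r-\frac{\mathbb E[p\,r]}{\kappa_{0,1}+1}.$$
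Since $p$ decreases and $r$ increases, $\mathbb E[pr]<\mathbb Ep\,\mathbb Er$. Thus TS has strictly higher regret when it is told the variance.

### 5.2 Regret Analysis

Let $\mathrm{Harm}(K)$ be the supremum of $\mathbb E R_n(P_S)/R_n(P)$ over all horizons, all priors $P$ with at most $K$ arms, and all regular refinements $P_S$. Let $\mathrm{Harm}_{\rm GG}(K)$ be the same supremum when $P$ is also regular and all shapes are finite, so that both agents run VarTS.

**Theorem 3 (Price of a more informative prior).** *For all sufficiently large $K$,*

*(a)* $\displaystyle\ \frac{c\sqrt{\log K}}{(\log\log K)^{13}}\le\mathrm{Harm}(K)\le C\sqrt{\log K}\,(\log\log K)^2$,

*(b)* $\ \mathrm{Harm}_{\rm GG}(K)\ge(\log\log K)^{1-o(1)}$.

The upper bound is Theorem 2(a), and the lower bounds are proved in Appendix B. Part (a) also shows that Theorem 1 is tight up to powers of $\log\log K$.

**Why the informed agent loses.** Both constructions use three kinds of arms. A noisy *incumbent* receives almost all pulls. Many *long shots* are expensive to try, and the regret is dominated by the event that one of them is optimal. Many *blockers* are cheap to try. While the blockers are untried, one of them usually beats every long shot in the posterior sample.

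A good policy tries the blockers first, and turns to the long shots if all blockers disappoint. The uninformed agent does this by accident. It gives each blocker a small chance of a large variance, so blockers often beat the incumbent in its samples. The informed agent has ruled this out and stays with the incumbent.

**Role of the shape parameter.** The regret is finite whenever all $\alpha_{0,i}>1/2$, but Theorem 2(b) does not extend to this whole range.

**Proposition 4.** *For every $n$, there are a two-armed Gaussian-Gamma prior $P$ with $\alpha_{0,2}\in(1/2,1)$ and a vector $\boldsymbol\theta\in(0,1]^2$ such that $R_n(P^{\boldsymbol\theta})\ge\frac n8R_n(P)$.*

## 6 Conclusions

The Bayes regret of TS is not monotone in what it knows about the variances. For regular refinements, the worst-case increase is a factor of $(\log K)^{1/2+o(1)}$, uniformly over horizons. The lower bounds need very many arms, and we did not optimize the constants.

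Two questions remain open. When both priors are Gaussian-Gamma, our bounds leave a gap between roughly $\log\log K$ and $\sqrt{\log K}$. For lower variances under regular priors, we have no lower bound, and the factor in Theorem 2(b) may be a constant.

## References

- J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration-exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- S. Guha and K. Munagala. Stochastic regret minimization via Thompson sampling. *COLT*, 2014.
- J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.
- B. Kveton, M. Konobeev, M. Zaheer, C.-W. Hsu, M. Mladenov, C. Boutilier, and C. Szepesvári. Meta-Thompson sampling. *ICML*, 2021.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
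- A. Saha and B. Kveton. Only pay for what is uncertain: Variance-adaptive Thompson sampling. arXiv:2303.09033, 2023.
- M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
- M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, and R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
- Y. Zhu, J. C. Duchi, and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

Fix a regular prior $P$, a policy $\pi$, and $n\ge1$, and write $J_n=R_n+U_n$. We give each arm its own sequence of rewards and give $\pi$ an independent random seed. The arms, together with their reward sequences, are independent.

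Let $m_i=\mu_{0,i}$. Let $f_i$, $F_i$, and $\bar F_i=1-F_i$ be the density, distribution function, and tail of $\mu_i$. Define
$$g_i(v)=\mathbb E(v-\mu_i)^+,\qquad k_i(v)=\mathbb E[(\mu_i-m_i)\mathbb 1\{\mu_i>v\}]\ge0,$$
$$M_{-i}=\max_{j\ne i}\mu_j,\qquad p_i=\mathbb P(A^*=i),\qquad c_i=\mathbb E\,k_i(M_{-i}).$$
By (2), $R_1(P)=\sum_ic_i$.

Let $\tau_i$ be the first round in which $\pi$ pulls arm $i$, capped at $n$. The events $\{t<\tau_i\}$ and $\{\tau_j\le\tau_i\}$ are determined by the seed and the arms other than $i$. Define
$$\Psi=\sum_ip_i\,\mathbb E[g_i(M_{-i})\mathbb 1\{\tau_i<n\}]+\sum_{i}\sum_jp_j\,\mathbb E[k_i(M_{-i})\mathbb 1\{\tau_j\le\tau_i\}]. \tag{3}$$
Let $P_{j,x}$ be the posterior after observing that the first reward of arm $j$ is $x$.

**Lemma 5.** *There are policies $\pi_{j,x}$ such that $\sum_jp_j\,\mathbb E_x J_{n-1}(P_{j,x},\pi_{j,x})\le J_n(P,\pi)-\Psi$.*

**Lemma 6.** $R_1(P)\le\gamma_K\Psi$.

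Theorem 1 follows by induction on $n$, simultaneously for all regular priors and all policies. It is trivial for $n=0$. For $n\ge1$,
$$R_n(P)=R_1(P)+\sum_jp_j\,\mathbb E_xR_{n-1}(P_{j,x})\le\gamma_K\Psi+\gamma_K\big(J_n(P,\pi)-\Psi\big).\qquad\square$$

**Proof of Lemma 5.** The policy $\pi_{j,x}$ simulates $\pi$ and skips round $\tau_j$. If $\tau_j<n$, it supplies $x$ as the reward of that round. We compare the costs of corresponding rounds.

After round $\tau_j$, the two policies have the same actions and posterior means, so their costs agree.

In a round $t<\tau_j$, they have the same action. Their posterior means differ only at arm $j$, by $(x-m_j)/(\kappa_{0,j}+1)$. The expected cost of $\pi_{j,x}$ in this round is therefore smaller by
$$\frac{\mathbb E[(x-m_j)\mathbb 1\{A^*=j,\ t<\tau_j\}]}{\kappa_{0,j}+1}=\frac{\mathbb E[k_j(M_{-j})\mathbb 1\{t<\tau_j\}]}{\kappa_{0,j}+1}\ge0 .$$

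The skipped round has expected regret at least $\mathbb E[g_j(M_{-j})\mathbb 1\{\tau_j<n\}]$. Its underestimation is $\sum_i(\mu_i-\hat\mu_{\tau_j,i})\mathbb 1\{A^*=i\}$. Given the seed and the history before round $\tau_j$, the arms are independent, so every summand has nonnegative conditional mean. We keep summand $i$ only on $\{\tau_j\le\tau_i\}$, where $\hat\mu_{\tau_j,i}=m_i$. It then contributes $\mathbb E[k_i(M_{-i})\mathbb 1\{\tau_j\le\tau_i\}]$. Averaging over $j$ with weights $p_j$ gives (3). $\square$

**Proof of Lemma 6.** Put
$$\chi=1000\sqrt W\log W,\qquad q=\lceil\log\chi\rceil,\qquad \bar p=\frac1{16q},\qquad\psi(u)=u\log\frac1u .$$
Then $q\ge7$, $q=O(\log W)$, and $1/\chi\le\bar p/2$. We distinguish two cases.

- *Case 1:* some arm $\ell$ has $p_\ell\ge\bar p$. We let $\mathcal K$ be the set of all other arms.
- *Case 2:* all $p_i<\bar p$. We let $\mathcal K$ be the set of all arms, and use the conventions $\mu_\ell=-\infty$, $F_\ell\equiv1$, $\tau_\ell=n$, and $c_\ell=0$.

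Let $G=\prod_{j\in\mathcal K}F_j$, and define $y$ by $G(y)=1/\chi$. For $i\in\mathcal K$, let $Y_i=\max_{j\in\mathcal K\setminus\{i\}}\mu_j$, with distribution function $G_i$. Define
$$\bar k_i(u)=\mathbb E\,k_i(u\vee\mu_\ell)=\int_u^\infty(x-m_i)f_i(x)F_\ell(x)\,dx,\qquad e_i=\mathbb E[\bar k_i(Y_i)G_i(Y_i)].$$
Note that $c_i=\mathbb E\,\bar k_i(Y_i)$. If $\mathcal K=\{i\}$, we set $Y_i=-\infty$ and $G_i\equiv1$. Then $e_i=c_i$, and (5) below is trivial.

*Step 1: we show that*
$$\Psi\ge\bar p\,c_\ell+\frac{\bar p}{26}\sum_{i\in\mathcal K}e_i. \tag{4}$$
In Case 1, the term $i=j=\ell$ of (3) is at least $\bar pc_\ell$. For $i\in\mathcal K$, let $D_i=\{\tau_i<\tau_\ell\}$. The terms of (3) with index $i$ sum to at least
$$\mathbb E\big[p_i\,(g_i+k_i)(M_{-i})\,\mathbb 1_{D_i}+\bar p\,k_i(M_{-i})\,\mathbb 1_{D_i^c}\big].$$
On $D_i$, we used the first sum and the term $j=i$. On $D_i^c$, we used $j=\ell$ in Case 1 and all $j$ in Case 2.

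The pair $(\mathbb 1_{D_i},Y_i)$ is determined by the seed and the arms other than $i$ and $\ell$, so we can integrate out $\mu_\ell$. For every $u$, we have $p_i\ge G_i(u)\,\mathbb E\bar F_i(u\vee\mu_\ell)$. Lemma 8(b) then gives
$$p_i\,\mathbb E(g_i+k_i)(u\vee\mu_\ell)\ge G_i(u)\bar k_i(u)/26 .$$
Since also $\bar k_i\ge G_i\bar k_i$, we obtain (4).

*Step 2: we show that, for $i\in\mathcal K$,*
$$c_i\le2\chi e_i+d_i,\qquad d_i=\int_{-\infty}^y(x-m_i)^+f_i(x)F_\ell(x)G_i(x)\,dx. \tag{5}$$
On $\{Y_i>y\}$, we use $G_i(Y_i)\ge1/\chi$.

For $u\le y$, let $\tilde k(u)=\min\{\bar k_i(u),\bar k_i(y)\}$. The function $\bar k_i$ increases up to $m_i$ and decreases after it, so $\tilde k$ is nondecreasing. Given $Y_i\le y$, the variable $G_i(Y_i)$ is uniform on $[0,G_i(y)]$. Chebyshev's association inequality yields
$$\mathbb E[\tilde k(Y_i)\mathbb 1\{Y_i\le y\}]\le2\chi\,\mathbb E[\bar k_i(Y_i)G_i(Y_i)\mathbb 1\{Y_i\le y\}].$$
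Moreover, $\bar k_i(u)-\tilde k(u)\le\int_u^y(x-m_i)^+f_iF_\ell\,dx$. Taking the expectation at $u=Y_i$ on $\{Y_i\le y\}$ gives $d_i$, which proves (5).

We now sum the $d_i$. For $x\ge m_i$, we have $G_i(x)\le2G(x)$. We also have $\psi(u)\le u\log K+1/K$ and $\sum_{i\in\mathcal K}\bar F_i\le\log(1/G)$. By Lemma 8(c), for $x\le y$,
$$\sum_{i\in\mathcal K}(x-m_i)^+f_i(x)\le2\Big(\log K\log\frac1{G(x)}+1\Big)\le2W\log\frac1{G(x)} .$$
Therefore
$$\sum_{i\in\mathcal K}d_i\le4W\mathcal I,\qquad\mathcal I=\int_{-\infty}^yF_\ell(x)\,\psi(G(x))\,dx. \tag{6}$$

*Step 3: we show that $\mathcal I\le Cq^3\Psi/\chi$.* The function $\psi$ increases on $(0,1/e]$, so $\psi(G(x))\le q/\chi$ for $x\le y$.

In Case 1, this gives $\mathcal I\le g_\ell(y)\,q/\chi$. By Lemma 8(a),
$$c_\ell\ge g_\ell(y)\,\mathbb E[\bar F_\ell(M_{-\ell})\mathbb 1\{M_{-\ell}>y\}]\ge g_\ell(y)(p_\ell-1/\chi)\ge g_\ell(y)\,\bar p/2 .$$
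By (4), $g_\ell(y)\le2\Psi/\bar p^2$, and the claim follows.

In Case 2, (3) gives $\Psi\ge\sum_i\mathbb E\min\{p_ig_i(M_{-i}),k_i(M_{-i})\}$. We have $p_i\ge\bar F_iG_i$ and $k_i\ge\bar F_ig_i$ pointwise. Hence
$$\Psi\ge\sum_i\tilde p_i\,g_i(y),\qquad \tilde p_i=\mathbb E[(\bar F_iG_i)(M_{-i})\mathbb 1\{M_{-i}>y\}]\le p_i<\bar p .$$
Let $M_{(2)}$ be the second largest mean. Since $G_i\ge G$, we have $\sum_i\tilde p_i\ge\mathbb E\,G(M_{(2)})-1/\chi$.

Take an independent copy $\boldsymbol\mu'$ of $\boldsymbol\mu$. Then $\mathbb E\,G(M_{(2)})$ is the probability that the two largest of the $2K$ entries both belong to $\boldsymbol\mu$. If these two entries have the same index, then both copies have the same best arm, which has probability $\sum_ip_i^2\le\bar p$. Given the unordered pairs $\{\mu_i,\mu_i'\}$, two entries with different indices both belong to $\boldsymbol\mu$ with probability $1/4$. Thus
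$$\sum_i\tilde p_i\ge\frac{1-\bar p}4-\frac1\chi\ge\frac18 .$$

The arms with $g_i(y)>16\Psi$ carry at most $1/16$ of this sum. So at least $1/(16\bar p)=q$ arms have $g_i(y)\le16\Psi$. By Markov's inequality, each of them satisfies $F_i(y-t)\le16\Psi/t$ for $t>0$. With $t_0=16e\Psi$, we get $G(y-ut_0)\le(eu)^{-q}$ for $u\ge1$, and
$$\mathcal I\le\frac{t_0q}\chi+t_0\int_1^\infty(eu)^{-q}\,q\log(eu)\,du\le\frac{2t_0q}\chi .$$

*Conclusion.* Combining (4), (5), (6), and Step 3,
$$R_1(P)\le c_\ell+2\chi\sum_{i\in\mathcal K}e_i+4W\mathcal I\le C\Big(\chi q+\frac{Wq^3}\chi\Big)\Psi .$$
Both terms in parentheses are $O(\sqrt W\log^2W)$. $\square$

### A.2 Proof of Theorem 2

**(a)** Let $\pi$ be TS for the prior $P$. Apply Theorem 1 to $P_S$ and $\pi$, and average over $S$. Since (1) does not depend on $\Pi$, the right-hand side averages to $\gamma_K(R_n(P,\pi)+U_n(P,\pi))$. By (2), this equals $2\gamma_KR_n(P)$.

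**(b)** Under $P^{\boldsymbol\theta}$, let $\pi$ simulate TS for $P$ at half speed. When the simulation asks for arm $i$, the policy pulls it twice, observes $x$ and $x'$, and reports
$$\frac{x+x'}2+\sqrt{2/\theta_i-1}\;\frac{x-x'}2 .$$
Given the instance, this value has law $\mathcal N(\mu_i,\sigma_i^2)$, where $\sigma_i^2$ is the original variance. The simulation is therefore exact, and $R_n(P^{\boldsymbol\theta},\pi)\le2R_n(P)$.

Consider a real round $t\in\{2s-1,2s\}$, and let $\hat\mu'_{s,i}$ be the simulated posterior mean. Condition on $\boldsymbol\sigma$, on the simulated history before round $s$, and on the simulated action in round $s$. The pairs $(\mu_i,\hat\mu_{t,i})$ are then independent and Gaussian, and both coordinates have mean $\hat\mu'_{s,i}$. The error $\mu_i-\hat\mu_{t,i}$ is uncorrelated with $\hat\mu_{t,i}$. Thus
$$\mathbb E[\mu_i-\hat\mu_{t,i}\mid\boldsymbol\mu]=a_i(\mu_i-\hat\mu'_{s,i}),\qquad a_i=\frac{\operatorname{Var}(\mu_i-\hat\mu_{t,i})}{\operatorname{Var}(\mu_i)}\in[0,1].$$
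Under the same conditioning, $\mathbb E[(\mu_i-\hat\mu'_{s,i})\mathbb 1\{A^*=i\}]\ge0$. So the expected underestimation in round $t$ is at most that in simulated round $s$. By (2), $U_n(P^{\boldsymbol\theta},\pi)\le2R_n(P)$, and Theorem 1 completes the proof. $\square$

## B Proofs for Section 5

We specify priors through the *scales* $\rho_i=\sigma_i/\sqrt{\kappa_{0,i}}$, so that $\mu_i\sim\mathcal N(\mu_{0,i},\rho_i^2)$ given $\boldsymbol\rho$. By Lemma 9, it suffices to work with two idealized kinds of arms.

- An *opaque* arm has a known scale, and its pulls reveal nothing.
- The first pull of a *transparent* arm reveals $\mu_i$, and we say that it *opens* the arm. Each later pull reveals a fresh $\mathcal N(0,\rho_i^2)$ variable.

Identity (2) still holds, and opened arms contribute nothing to it. We use two further facts. First, for any set of transparent arms, the expected number that TS opens equals
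$$\sum_t\mathbb P(A^*\text{ is in the set and is unopened before round }t). \tag{7}$$
Second, by Doob's inequality, a count of events over $n$ rounds stays within $n^{2/3}$ of the sum of their conditional probabilities, except with probability $n^{-1/3}$. When it does, we call the count *typical*.

### B.1 The Common Construction

All asymptotics are as the integer $w\to\infty$. Put
$$n=\lceil e^w\rceil,\qquad\Lambda=\tfrac12\log w,\qquad\varepsilon=\Lambda^{-2},\qquad\zeta=2w^{-3}.$$
The two parts of Theorem 3 use the following parameters, with $\eta=\Phi(-z)$.

| | $z$ | $\lambda$ | $\xi$ |
|---|---|---|---|
| Part (a) | such that $\eta=1/w$ | $\Lambda$ | $\Lambda/w$ |
| Part (b) | $\Lambda^{1/8}$ | $\log\Lambda$ | $\lambda/\Lambda$ |

**The incumbent** is an opaque arm with mean $\mu_{\rm in}\sim\mathcal N(z^2,z^2)$. Since $\Phi$ is log-concave and $\phi(z)\le2z\eta$,
$$\eta\le\mathbb P(\mu_{\rm in}\le x)\le\eta e^{2x}\quad\text{for }x\ge0. \tag{8}$$

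**The long shots** are $L=\lceil n\eta\lambda e^{-\lambda}\rceil$ transparent arms with independent $\mathcal N(-\Delta,s^2)$ means. We define $b$ by $\Phi(-b)=1/L$, and set $s=b\varepsilon/(6\Lambda)$ and $\Delta=bs-1$. Since $b^2\sim2w$, we have $\Delta=\Theta(w/\Lambda^3)$.

The standard Gaussian hazard rate at $x$ is at least $x$. Hence a long shot exceeds $1+\varepsilon$ with probability at most $w^{-3}/L$, and exceeds $1-\varepsilon$ with probability at least $w^{3/2}/L$. It follows that
$$\text{the maximum of any }L/2\text{ or more long shots is in }[1-\varepsilon,1+\varepsilon]\text{, except with probability }\zeta. \tag{9}$$
By the same hazard bound, the expected excess of the best long shot over $2$ is at most $\zeta$.

**The blockers** are $B=\lceil n\xi\lambda^2\rceil$ independent transparent arms with prior mean $0$. Part (a) adds transparent arms with prior mean $0$, called *shields*. The incumbent and the long shots are independent of these arms, of each other, and of the signal.

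A blocker is *high* if its mean exceeds $1+\varepsilon$. We will verify three conditions.

**(C1)** With probability $\Omega(e^{-\Lambda})$, all blockers and shields have means below $1-\varepsilon$. Under $P$ and given any history, each unopened blocker is high with probability at least $(\Lambda-O(1))/B$.

**(C2)** The signal marks each blocker as *quiet*, independently and with probability at least $1-1/(2\lambda)$. Every quiet blocker $j$ satisfies
$$B\,\mathbb P(\mu_j>1+\varepsilon\mid S)\ge\lambda-O(1),\qquad B\,\mathbb P\big(\mu_j>\mu_{\rm in}\vee(1-\varepsilon)\mid S\big)=O(\xi).$$

**(C3)** Except with probability $O(e^{-\Lambda})$, in its first $T$ rounds TS for $P$ opens either a high blocker or all but at most $B/\Lambda$ blockers.

Let $Q$ be the contribution to $U_n(P,\mathrm{TS})$ of the event that $A^*$ is not a long shot.

**Lemma 7.** *Under (C1)–(C3),*
$$\frac{R_n(P)}{\mathbb ER_n(P_S)}=O\Big(\frac Q{n\Delta\eta e^{-\Lambda}}+\frac Tn+\lambda e^{-\lambda}\Big).$$

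**Proof.** Let $p_*$ be the probability that $A^*$ is a long shot. By (8), (9), and (C1), $p_*=\Theta(\eta e^{-\Lambda})$.

*The informed agent.* By Hoeffding's inequality, at most $B/\lambda$ blockers fail to be quiet, except with probability $o(p_*)$. Fix such a signal and any instance. Under $P_S$, the arms are independent, so TS samples unopened arms from their priors.

Call a round *early* if fewer than $L/2$ long shots and fewer than $B/\lambda$ quiet blockers are open. In an early round, (9) and (C2) show that TS opens a quiet blocker with probability at most $\zeta+O(\xi)=O(\xi)$. It opens a long shot with probability at most
$$\zeta+\mathbb P(\mu_{\rm in}\le1+\varepsilon)\exp\big(-(1-2/\lambda)(\lambda-O(1))\big)=O(\eta e^{-\lambda}).$$
By symmetry, it opens any particular long shot with probability $O(\eta e^{-\lambda}/L)$.

Over all early rounds, it therefore opens $O(B/\lambda^2)$ quiet blockers and $O(L/\lambda)$ long shots in expectation, and it opens the best long shot with probability $O(1/\lambda)$. By Markov's inequality, with probability $1-O(1/\lambda)$, all rounds are early and the best long shot stays unopened.

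By (7), the informed agent opens at least $(1-o(1))np_*$ long shots in expectation. Each opening has conditional expected regret at least $\Delta$, because the posterior mean of the incumbent is positive. Thus
$$\mathbb ER_n(P_S)\ge(1-o(1))\,n\Delta p_* .$$

*The uninformed agent.* By (C1), the probability that TS opens $(1-1/\Lambda)B$ blockers without finding a high one is $O(e^{-\Lambda})$. By (C3), it therefore opens a high blocker by round $T$, except with probability $O(e^{-\Lambda})$. After that, it opens a long shot with probability at most $\zeta$ per round.

In the first $T$ rounds, it pulls long shots $Tp_*$ times in expectation. The expected number of long shots that it opens is thus at most
$$Tp_*+O(Le^{-\Lambda})+n\zeta=O(np_*)\,(T/n+\lambda e^{-\lambda}).$$
By (2) and (7), $R_n(P)$ is at most $Q+n\zeta$ plus $\Delta+2$ times this number. Dividing the two bounds proves the lemma. $\square$

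In both parts below, the number of arms $K_w$ satisfies $\log K_w\sim w$. The suprema in Theorem 3 allow at most $K$ arms, so it suffices to prove the bounds along this sequence.

### B.2 Proof of Theorem 3(a)

**Prior and signal.** Let $\delta=w^{-1/2}=e^{-\Lambda}$ and $\nu=\lceil\log_2w\rceil$. Each blocker $j$ owns $\lceil\Lambda^4\rceil$ groups of $\lceil6\Lambda\rceil$ shields. The signals $S_j$ are independent. With probability $1-\delta/B$, we have $S_j=0$, and the blocker is quiet. Otherwise, $S_j$ is one of its groups, chosen uniformly.

Given $S$, the scales are independent and are chosen as follows.

- A quiet blocker has $\rho_j^{-2}\sim\mathrm{Gam}(\nu/2,\nu a^2/2)$, where $a$ is such that $B\,\mathbb P(\mu_j>1\mid S_j=0)=\Lambda$.
- If $S_j\ne0$, then blocker $j$ and the shields in group $S_j$ have scale $4z^2$.
- All other shields have scale $n^{-3}$.

Thus $P_S$ is regular. The shields make near ties with the incumbent unlikely when some $S_j\ne0$, which keeps $Q$ small.

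**Conditions (C1) and (C2).** A quiet blocker has density proportional to $(\nu a^2+x^2)^{-(\nu+1)/2}$. A standard Student variable with $\nu$ degrees of freedom exceeds $w$ with probability $e^{-O(\Lambda^2)}\gg\Lambda/B$, so $a<1/w$. Uniformly in $x\ge1/2$,
$$B\,\mathbb P(\mu_j>x\mid S_j=0)=(1+O(\nu^2/w^2))\,\Lambda x^{-\nu}.$$
This is $\Lambda+O(1)$ at $x=1\pm\varepsilon$ and $O(\Lambda/w)$ at $x=2$. Together with (8) at $x=2$, it gives (C2).

It also gives (C1). For the first claim, all blockers are quiet with probability at least $1-\delta$. For the second, a blocker that is not quiet is high with probability $1/2-o(1)$.

**Bound on $Q$.** Note that $z^2\le4\Lambda$. Let $M$ be the largest mean of an arm other than the incumbent. The incumbent contributes $\mathbb E[z\phi(M/z-z)]$ per round. The integrand is at most $z$, and it is $O(z^2\eta)$ unless $2<M<2z^2$.

Given $S=0$, the event $2<M<2z^2$ has probability $O(\Lambda/w)$. Given $S\ne0$, it has probability at most $\Phi(1/2)^{6\Lambda}\le1/w$. The incumbent therefore contributes $O(n\Lambda^2/w)$ in total.

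The expected excess over $\Lambda^2$ of the best blocker or shield is $O(1/w)$. Each arm is opened at most once. By (7), these arms contribute at most $\Lambda^2K_w+O(n/w)$. Since $K_w=\Theta(n\Lambda^8/w)$, we get
$$Q=O(n\Lambda^{10}/w).$$

**Condition (C3).** Put $\omega=\delta/(100\Lambda)$ and $T=\lceil3\Lambda B/\omega\rceil=O(n\Lambda^5/\sqrt w)$. The following events hold together except with probability $O(\delta)$.

1. We have $S=0$, and no long shot exceeds $1+\varepsilon$.
2. The posterior probability of $S=0$ never falls below $1/2$. This follows from Doob's inequality, since the posterior probability of $S\ne0$ is a nonnegative martingale with mean at most $\delta$.
3. Every value revealed by a shield is at most $n^{-3}\sqrt{6\log n}$ in absolute value.
4. Two counts are typical: openings of blockers, and pulls of shields whose blocker is unopened.

Assume these events, and suppose that no high blocker is opened in the first $T$ rounds.

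We first bound the pulls of shields. By event 3, every value revealed by a shield is at least as likely under scale $n^{-3}$ as under scale $4z^2$. So an unopened blocker has $S_j\ne0$ with posterior probability at most $\delta/B$.

A shield of an unopened blocker can be pulled only in three ways: its blocker is sampled with $S_j\ne0$, the incumbent is sampled below $1$, or a shield of scale $n^{-3}$ is sampled above $1$. These have total probability at most $2\delta$ per round. By event 4, there are $O(\Lambda^2B)$ such pulls by round $T$. Hence only $O(B/\Lambda^2)$ unopened blockers have had a pull in more than half of their groups. Call the other unopened blockers *eligible*.

Next, fix an eligible blocker $j$. Consider the signals in which $S_j$ is a group with no pulls and all other coordinates are $0$. Each of them has the same likelihood as $S=0$. By event 2, their total posterior probability is at least $\delta/(4B)$.

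Under such a signal, blocker $j$ and the shields in group $S_j$ have independent samples with the same law. With probability $(1-o(1))/(6\Lambda)$, the sample of $j$ is the largest of them and exceeds $4z^2$. Independently, all other samples are below $4z^2$ with probability $1-o(1)$. So TS pulls $j$ with probability at least $\omega/B$.

Suppose that more than $B/\Lambda$ blockers are unopened after round $T$. Then at least $B/(2\Lambda)$ were eligible in every round. By event 4, the number of opened blockers is at least $T\omega/(2\Lambda)-n^{2/3}>B$, which is impossible. This proves (C3).

**Conclusion.** Here $\Delta\eta e^{-\Lambda}=\Theta(\Lambda^{-3}w^{-1/2})$. Lemma 7 gives $R_n(P)/\mathbb ER_n(P_S)=O(\Lambda^{13}/\sqrt w)$. $\square$

### B.3 Proof of Theorem 3(b)

**Prior and signal.** There are no shields. The blockers have independent $\rho_j^{-2}\sim\mathrm{Gam}(2,\beta)$, where $\beta$ is such that $B\,\mathbb P(\mu_j>1)=\Lambda$.

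When $\rho_j^{-2}\sim\mathrm{Gam}(\alpha,\beta')$, the density of $\mu_j$ is
$$\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha)}\,(2\beta')^\alpha\,(2\beta'+x^2)^{-\alpha-1/2}. \tag{10}$$
Hence $\beta^2=\Theta(\Lambda/B)$, and $B\,\mathbb P(\mu_j>x)=(1+O(\beta))\Lambda x^{-4}$ for $x\ge1/2$. This gives (C1).

Define $d$ by $\beta^d=2\lambda/\Lambda$, so that $d=O(\lambda/w)$. The signal is $S_j=\rho_j^2\Gamma_j$, with independent $\Gamma_j\sim\mathrm{Gam}(d,1)$. Given $S$, we have $\rho_j^{-2}\sim\mathrm{Gam}(2+d,\beta+S_j)$. Both $P$ and $P_S$ are therefore regular.

**Condition (C2).** Call blocker $j$ quiet if $S_j\le\beta$. Since $\mathbb ES_j=d\beta$, this fails with probability at most $d$.

For a quiet blocker and $x\ge1/2$, formula (10) shows that the ratio of the density given $S$ to the prior density lies between $(1-o(1))\beta^dx^{-2d}$ and $5\beta^d$. The lower bound gives $B\,\mathbb P(\mu_j>1+\varepsilon\mid S)\ge(2-o(1))\lambda$. For the other estimate, we split according to whether $\mu_{\rm in}<z^2/2$ and use $z^8=\Lambda$:
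$$B\,\mathbb P\big(\mu_j>\mu_{\rm in}\vee(1-\varepsilon)\mid S\big)=O(\beta^d)\big(\Lambda\Phi(-z/2)+\Lambda z^{-8}\big)=O(\xi).$$

**Condition (C3).** Assume that no long shot exceeds $1+\varepsilon$ and that the count of opened blockers is typical. Suppose also that no high blocker is opened.

An unopened blocker is sampled above $z^2$ with probability $(1+o(1))/B$. All other samples are below $z^2$ with probability at least $(1-o(1))/(2e)$. So each unopened blocker is pulled with probability at least $1/(6B)$.

If $X_t$ is the number of unopened blockers after round $t$, then
$$X_{t+12B}\le X_t-2X_{t+12B}+2n^{2/3}.$$
For $T=12B\lceil\lambda\rceil=O(n\lambda^4/\Lambda)$, we obtain $X_T\le3^{-\lambda}B+n^{2/3}\le B/\Lambda$.

**Conclusion.** We have $Q\le n(z+\mathbb E\max_j\mu_j^+)=O(n\Lambda)$, where the maximum is over the blockers. We also have $\Delta\eta e^{-\Lambda}=w^{1/2-o(1)}$. Lemma 7 gives
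$$\frac{R_n(P)}{\mathbb ER_n(P_S)}=O\Big(\frac{\log^4\Lambda}{\Lambda}\Big),\qquad\Lambda\sim\tfrac12\log\log K_w .$$
By Lemma 9, the known scales of the incumbent and the long shots can be replaced by Gamma priors with large finite shapes. $\square$

### B.4 Proof of Proposition 4

Let $\mu_1\sim\mathcal N(0,1)$, with known scale. Let arm $2$ be transparent, with $\mu_2$ equal to $a$ times a Student variable with $\nu$ degrees of freedom. The mean of the positive part of that variable diverges as $\nu\downarrow1$. We can therefore let $\nu\downarrow1$ and $a\to0$ so that $V=\mathbb E\mu_2^+\to\infty$, while $\mu_2\to0$ in probability.

In the notation of Appendix A, $V-|v|\le k_2(v)\le V$. By (2), the regret of TS is $V\,\mathbb E\tau_2+O(n)$.

If arm $1$ is opaque, then in the limit TS opens arm $2$ with probability $1/2$ per round, and $\lim\mathbb E\tau_2<2$. Now lower the variance of arm $1$ until it is transparent. With limiting probability $1/4$, TS pulls arm $1$ first and finds $\mu_1>0$. In the limit, it then never pulls arm $2$, so $\liminf\mathbb E\tau_2\ge n/4$. The limiting ratio exceeds $n/8$, and Lemma 9 completes the proof. $\square$

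## C Technical Lemmas

**Lemma 8.** *Let $\mu$ be a shifted and scaled Student variable with $\nu\in[2,\infty]$ degrees of freedom and mean $m$. Define $f,F,\bar F,g,k,\psi$ as in Appendix A. Then:*

*(a) $k\ge\bar Fg$.*

*(b) $\mathbb Ek(Z)\le26\;\mathbb E\bar F(Z)\;\mathbb E(g+k)(Z)$ for every random variable $Z$.*

*(c) $(x-m)f(x)\le2\psi(\bar F(x))$ for $x\ge m$.*

**Proof.** By shifting and scaling, we may assume that $\mu=\rho X$, where $X$ is standard Gaussian, $\rho$ is independent of $X$, and $\mathbb E\rho^{-2}=1$.

(a) Let $h(v)=\mathbb E(\mu-v)^+$. Then $k=h+v\bar F$ and $v=g-h$, so $k=\bar Fg+Fh$.

(b) The function $a(v)=k(v)/\bar F(v)=\mathbb E[\mu\mid\mu>v]$ is nondecreasing. By Chebyshev's association inequality, $\mathbb Ek(Z)\le\mathbb E\bar F(Z)\,\mathbb Ea(Z)$. It remains to show that $a\le26(g+k)$.

- For $v<0$, we have $a\le2k$.
- For $x\ge4$, we have $-xf'(x)/f(x)=(\nu+1)x^2/(\nu+x^2)\ge8/3$. So for $v\ge4$, the law of $\mu$ given $\mu>v$ is stochastically dominated by the density proportional to $x^{-8/3}$ on $[v,\infty)$. Thus $a(v)\le5v/2\le5g(v)/2$.
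- For $0\le v\le4$, we have $a(v)\le a(4)\le10$ and $g(v)\ge g(0)=\mathbb E\rho/\sqrt{2\pi}\ge1/\sqrt{2\pi}$. Thus $a\le26g$.

(c) For $x\ge0$, the standard bounds $x\phi(x)\le(1+x^2)\Phi(-x)$ and $\Phi(-x)\le\frac12e^{-x^2/2}$ give $x\phi(x)\le2\psi(\Phi(-x))$. Since $\psi$ is concave,
$$xf(x)=\mathbb E[(x/\rho)\phi(x/\rho)]\le2\,\mathbb E\,\psi(\Phi(-x/\rho))\le2\psi(\bar F(x)).\qquad\square$$

**Lemma 9.** *Fix $n$, $\boldsymbol\mu_0$, and the law of $(\boldsymbol\rho,S)$, with all $\mathbb E\rho_i<\infty$. Let $\kappa_{0,i}\to\infty$ for some arms with known scales, and let $\kappa_{0,i}\to0$ for the others. Then $R_n(P)$ and $\mathbb ER_n(P_S)$ converge to the regrets of TS when the former arms are opaque and the latter are transparent. For fixed $\boldsymbol\kappa_0$, the regrets with a known scale are the limits of those with independent Gamma priors that concentrate on it.*

**Proof.** Write the $N$-th reward of arm $i$ as $\mu_i+\sqrt{\kappa_{0,i}}\,\rho_iZ_{i,N}$, and use the same standard Gaussians $Z_{i,N}$ for all $\boldsymbol\kappa_0$. Fix a sequence of actions.

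From the $N$-th reward, subtract the current posterior mean and divide by $\sqrt{\kappa_{0,i}+\kappa_{0,i}/(\kappa_{0,i}+N-1)}$. Given $\boldsymbol\rho$, these innovations are independent $\mathcal N(0,\rho_i^2)$ variables. The posterior of $\boldsymbol\rho$ is therefore a function of the innovations that does not involve $\boldsymbol\kappa_0$. It is continuous in total variation wherever they are nonzero.

As $\kappa_{0,i}\to0$, the first innovation tends to $\mu_i-\mu_{0,i}$, and the later ones tend to $\rho_i$ times orthonormal contrasts of the $Z_{i,N}$. After one pull, the posterior of $\mu_i$ tends to a point mass at its true value. As $\kappa_{0,i}\to\infty$ with a known scale, the posterior of $\mu_i$ tends to its prior.

Ties have probability zero in the limit. So the conditional probability of each action sequence converges almost surely. There are finitely many sequences, and the gaps are integrable, so the regrets converge by dominated convergence.

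For the last claim, couple the Gamma-distributed precisions so that they converge almost surely to the known value. Their posteriors after at most $n$ observations converge to the same point mass, and the means are uniformly integrable. The same argument applies. $\square$
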